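# Scoring versus comparing candidates in model averaging for treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of a conditional average treatment effect are usually selected or combined through a validation score, built from matched pairs or some other proxy for the unobserved effect. Much work has asked which score is best. We show that, in a linear model with very many covariates, no score is rate optimal. We consider bounded responses, bounded candidates given in advance, a propensity score restricted only by strict overlap, and squared error among the treated. The control regression is linear in $p$ bounded covariates, with coefficients in the unit $\ell_1$ ball. Let there be two candidates and $n$ observations, with $p\ge n^5$ and $\log p=o(n)$. Over all rules that rank the candidates by separately computed scores, or that minimise a fixed convex criterion, the minimax regret is of exact order $(\log p/n)^{1/2}$. Over all rules it is of exact order $\log p/n$. The faster rate is attained by a new weight choice criterion, which rebalances the controls for each pair of candidates and requires only convex programming. The two rates are also the exact thresholds that the oracle loss must dominate for asymptotic optimality to be attainable.

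**Keywords** Model average · Treatment effects · Asymptotic optimality · Covariate balance · Minimax regret

## 1 Introduction

An investigator who wants to know how the effect of a treatment varies across individuals can now choose among many estimators. In ordinary regression the choice is made by computing the error of each candidate on validation data. For the conditional average treatment effect (CATE) this error cannot be computed, since no individual is observed both with and without treatment.

The usual remedy is a surrogate score. Rolling and Yang (2014) built one from matched pairs. Other scores use residualised responses (Nie and Wager 2021) or doubly robust pseudo-outcomes (Lan and Syrgkanis 2024). Their relative merits have been examined in large empirical studies, including those of Schuler et al. (2018), Curth and van der Schaar (2023) and Mahajan et al. (2024).

Model averaging has taken the same route. Rolling et al. (2019) combined matching with the adaptive mixing of Yang (2001). Zhao et al. (2024) combined it with a Mallows criterion (Hansen 2007; Wan et al. 2010). They proved that their weights are asymptotically optimal, meaning that the ratio of the resulting loss to that of the best weights tends to one. Their theory requires the oracle risk per matched pair to dominate $p^2(\log n/n)^{2/p}$, where $p$ is the number of covariates, and they asked whether their restriction on the dimension can be relaxed. A natural response is to look for a better proxy than the matched difference.

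This paper shows that such a search has a limit, and that the limit can be passed by giving up scores. We assume bounded responses, bounded candidates given in advance and strict overlap, and we measure squared error among the treated. There are three main results.

1. We construct weights from pairwise comparisons of $K$ candidates. They satisfy an oracle inequality with leading constant one for any known bounded class of control regressions, and they use no model for the propensity score or the effect. For linear functions of $p$ bounded covariates with coefficients in the unit $\ell_1$ ball, the remainder is of order $\log(Kp)/n$.

2. In that linear model, let $p\ge n^5$ and $\log p=o(n)$. There is a distribution over problems in which one candidate is the true effect and the other has loss of order $(\log p/n)^{1/2}$, yet every score picks the true one with probability at most $1/2+o(1)$. A score may be any function of the data and one candidate.

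3. In the same regime, with two candidates, we determine the minimax regret both for score-based rules and for all rules. For each class we also give a necessary and sufficient condition for asymptotic optimality.

The closest oracle inequality is that of Lan and Syrgkanis (2024). Its remainder contains a product of outcome and propensity errors, and is of order $(\log p/n)^{1/2}$ in our model. Kim (2026) obtained a nearly parametric remainder from a score, without estimating the propensity score, when the regressions lie in a ball of a reproducing kernel Hilbert space. Our lower bound shows that this cannot be extended to $\ell_1$ balls. Gao (2025) and Guo and Gao (2025) studied inference on error differences between CATE estimators. We know of no earlier lower bound that separates all scores from general rules in this problem.

Several ingredients are borrowed. Balancing weights for a single functional were developed by Athey et al. (2018), Kallus (2018), Hirshberg and Wager (2021) and Gu et al. (2026), among others. Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé 2006). Our criterion extends Q-aggregation (Dai et al. 2012; Lecué and Rigollet 2014) to comparisons that do not come from a loss function. The sources of the lower bound technique are given in Remark 3.

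Section 2 sets out the model. Section 3 introduces the weights and establishes their optimality. Section 4 gives the limits of score-based rules, and Sect. 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Model framework

Let $(u_i,T_i,Y_i)$, $1\le i\le n$, be independent copies of $(u,T,Y)\sim P$, where $n\ge2$. Here $u\in[-1,1]^p$ contains the covariates, which may be features constructed from the raw measurements, and $T$ equals one under treatment and zero under control. Write

$$E(Y\mid u,T)=f_c(u)+T\Delta(u),\qquad e(u)=P(T=1\mid u).$$

Under unconfounded assignment, $\Delta$ is the CATE. The candidates $g_1,\dots,g_K$, $K\ge2$, are fixed functions of $u$. They might, for instance, have been fitted to other data. We assume that

$$|Y|\le1,\qquad |g_k|\le1,\qquad e_0\le e(u)\le1-e_0,\qquad f_c\in\mathcal F, \tag{1}$$

where $e_0>0$ is known and $\mathcal F$ is a known class of functions bounded by one. No structure is imposed on $\Delta$, on $e$ or on the distribution of $u$. Our main example is

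$$\mathcal F_1=\{u\mapsto u'\beta:\|\beta\|_1\le1\}.$$

Let $H=\{w\in[0,1]^K:\sum_kw_k=1\}$ and $g_w=\sum_kw_kg_k$. Zhao et al. (2024) measure error at treated individuals. We use a population loss of the same kind:

$$\|g\|^2=E\{Tg(u)^2\},\qquad L(g)=\|g-\Delta\|^2,\qquad \xi_n=\min_{w\in H}L(g_w).$$

The distribution, the dimension and the candidates may all change with $n$.

The size of $\mathcal F$ enters through

$$r_n=\sup\; E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\epsilon_iv_if(x_i)\Big|, \tag{2}$$

where the $\epsilon_i$ are independent uniform signs. The outer supremum is over points $x_i\in[-1,1]^p$ and numbers $v_i$ with $n^{-1}\sum_iv_i^2\le1$. For $\mathcal F_1$, the maximal inequality for sub-Gaussian variables gives $r_n^2\le2\log(2p)/n$.

We write $P_n$ for the sample average. The letters $c$ and $C$ denote positive constants that depend at most on $e_0$ and may change from line to line.

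## 3 Weight choice and asymptotic optimality

### 3.1 Balance and compare

Put $\theta(v)=E\{Tv(u)\Delta(u)\}$. The loss difference and the squared distance between two candidates are

$$D_{kl}=L(g_k)-L(g_l)=E\{T(g_k^2-g_l^2)\}-2\theta(g_k-g_l),\qquad d_{kl}=\|g_k-g_l\|^2 .$$

To estimate $\theta(v)$, write $v_i=v(u_i)$ and let $\hat\gamma$ be the shortest minimiser of the imbalance

$$I(\gamma)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\{T_iv_i-(1-T_i)\gamma_i\}f(u_i)\Big| \tag{3}$$

subject to $|\gamma_i|\le|v_i|/e_0$ for all $i$. For $\mathcal F_1$, minimising (3) is a linear programme. Define

$$\hat\theta(v)=\frac1n\sum_{i=1}^n\{T_iv_i-(1-T_i)\hat\gamma_i\}Y_i .$$

For $k<l$, set

$$\hat D_{kl}=P_n\{T(g_k^2-g_l^2)\}-2\hat\theta(g_k-g_l),\qquad \hat D_{lk}=-\hat D_{kl},\qquad \hat D_{kk}=0,$$

and for all $k,l$ set $\hat d_{kl}=P_n\{T(g_k-g_l)^2\}$. The controls are reweighted afresh for each pair. Since $\hat\theta$ is not linear in $v$, the sum $\hat D_{jk}+\hat D_{kl}+\hat D_{lj}$ need not vanish.

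### 3.2 Weight choice criterion

We turn the comparisons into weights by minimising

$$C_n(w)=\max_{1\le l\le K}\sum_{k=1}^Kw_k\Big(\hat D_{kl}+\frac12\hat d_{kl}\Big)-\frac12w'\hat dw \tag{4}$$

over $H$. This is a convex problem, because on $H$

$$-\tfrac12w'\hat dw=P_n(Tg_w^2)-\sum_kw_kP_n(Tg_k^2). \tag{5}$$

Let $\hat w$ be any minimiser.

**Theorem 1** *Assume (1). For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(g_{\hat w})\le\min_{1\le k\le K}L(g_k)+C\Big\{r_n^2+\frac{\log(K/\delta)}n\Big\}.$$

***Proof*** See Appendix A.1. □

### 3.3 Asymptotic optimality

To compete with the best weight vector, we apply (4) to the enlarged list $\{g_w:w\in H,\ Gw\in\mathbb Z^K\}$. The result has the form $g_{\tilde w}$ for some $\tilde w\in H$. Let

$$\psi_n=\min\big\{K\log n/n,\ (\log K/n)^{1/2}\big\}.$$

Take $G=n$ if the first term is the smaller, and $G=\lceil(n/\log K)^{1/2}\rceil$ otherwise.

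**Theorem 2** *Assume (1). For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$L(g_{\tilde w})\le\xi_n+C\{r_n^2+\psi_n+\log(1/\delta)/n\}.$$

*In particular, if $e_0$ is fixed and $(r_n^2+\psi_n)/\xi_n\to0$, then*

$$\frac{L(g_{\tilde w})}{\min_{w\in H}L(g_w)}\to_p1. \tag{6}$$

***Proof*** See Appendix A.1. □

***Remark 1*** Let $K$ be bounded, so that the enlarged list has polynomial size. For bounded Lipschitz functions of a fixed number $p\ge3$ of covariates, Dudley's entropy bound gives $r_n^2=O(n^{-2/p})$. This is the exponent in Condition (14) of Zhao et al. (2024), obtained here without a lower bound on the covariate density. For $\mathcal F_1$ with $p\ge n$, the requirement is that $\xi_n$ dominate $\log p/n$. The dimension may then grow almost exponentially.

## 4 Limits of score-based weight choice

### 4.1 Score-based rules

In this section $K=2$, $\mathcal F=\mathcal F_1$ and $e_0=1/4$, so all constants are absolute. Let $\mathcal D$ consist of the sample and any auxiliary randomness. A *rule* maps $(g_1,g_2,\mathcal D)$ to a weight vector $\hat w\in H$. A *score* is a real-valued function $S(g,\mathcal D)$ of one bounded function $g$ and the data. It may use the values of $g$ everywhere, and its computing time is unrestricted.

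We call a rule *score-based* if it has one of the following two forms, or is obtained from one of them by averaging the weights over the auxiliary randomness.

**(S1)** For some scores $S_1$ and $S_2$, the rule has $\hat w_1\ge1/2$ when $S_1(g_1,\mathcal D)\le S_2(g_2,\mathcal D)$, and $\hat w_2\ge1/2$ otherwise.

**(S2)** For some score $S$ that is convex in $g$, the rule minimises $S(g_w,\mathcal D)$ over $H$, with ties resolved in favour of the largest $w_1$.

***Remark 2*** Form (S1) covers selection by any validation metric. It also covers exponential weights, and averaging extends this to weights pooled over sample splits or orderings. A convex quadratic on a segment is minimised in the half next to its lower endpoint. Hence (S1) also covers every squared error criterion with a penalty linear in $w$, provided each candidate's penalty is itself a score. The criterion of Zhao et al. (2024), applied to fixed candidates, is an example, and so is causal Q-aggregation. Form (S2) adds convex criteria that are not quadratic, such as least squares profiled over $f_c$.

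### 4.2 Minimax regret

For $0<\kappa\le1/4$ and $0<\tau\le1$, let $\mathcal P(\kappa,\tau)$ be the set of problems $(P,g_1,g_2)$ that satisfy (1) and

$$|e(u)-1/2|\le\kappa,\qquad |g_1|\le\tau,\qquad|g_2|\le\tau .$$

Thus $\kappa$ measures how well the propensity score is known, and $\tau$ measures the size of the candidates. Rules may depend on both. Put

$$\alpha_n=(\log p/n)^{1/2}.$$

**Theorem 3** *There are absolute constants $c$, $C$ and $n_0$ such that the following holds whenever*

$$n\ge n_0,\qquad p\ge n^5,\qquad \alpha_n\le\min(\kappa^2,\tau). \tag{7}$$

*There is a finitely supported prior on $\mathcal P(\kappa,\tau)$ under which one candidate equals $\Delta$ and the other has loss at least $c\,\alpha_n\min(\kappa^2,\tau)$. Under this prior, for all scores $S_1$ and $S_2$, the rule that selects $g_1$ if $S_1(g_1,\mathcal D)\le S_2(g_2,\mathcal D)$, and $g_2$ otherwise, selects $\Delta$ with probability at most $1/2+Cn^{-1/9}$.*

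***Proof*** See Appendices A.2–A.4. □

Define the minimax regret

$$\mathcal R^{\rm all}=\inf_{\hat w}\ \sup_{\mathcal P(\kappa,\tau)}\Big\{EL(g_{\hat w})-\min_{k=1,2}L(g_k)\Big\},$$

and let $\mathcal R^{\rm score}$ be the same quantity with the infimum restricted to score-based rules.

**Theorem 4** *Under (7), up to absolute constant factors,*

$$\mathcal R^{\rm all}\asymp\frac{\log p}n,\qquad\mathcal R^{\rm score}\asymp\min(\kappa^2,\tau)\sqrt{\frac{\log p}n}.$$

*The first rate is attained by minimising (4).*

***Proof*** See Appendix A.5. □

For fixed $\kappa$ and $\tau$, the restriction to scores replaces the optimal regret by its square root. When $\tau\ge\kappa^2$, the best score-based rate is $\kappa^2\alpha_n$. This is the squared propensity error multiplied by the squared error of estimating $f_c$, and the proof shows that a doubly robust score attains it.

Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) showed that product rates are optimal for functionals such as the average effect when only the accuracy of pilot estimates is known. Here the class containing $f_c$ is known. The product rate can then be beaten when $\kappa^2/\alpha_n\to\infty$, but not by a score-based rule.

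***Remark 3*** In the proof, $f_c$ is proportional to a sum of about $1/\alpha_n$ covariates, each too weak to be detected. Treatment is associated with these covariates in a direction given by the sign of $g_1-g_2$. A rule that sees both candidates can detect the imbalance, whereas either candidate alone says little about that sign. Sparse priors of this kind were used by Cai and Guo (2017), and irregular assignment mechanisms by Robins and Ritov (1997).

The usual argument, that two hypotheses are close in total variation, is unavailable because a good test exists. Instead we regard a comparison of scores as an exchange between two parties, each holding one candidate, and use the discrepancy method of communication complexity (Kushilevitz and Nisan 1997). The discrepancy is controlled by averaging random matrices, in the spirit of Alon and Roichman (1994).

***Remark 4*** Suppose that $\min(\kappa^2,\tau)/\alpha_n\to\infty$. By the error bound in the proof of Theorem 1, the sign of $\hat D_{12}$ identifies $\Delta$ with probability tending to one under the prior of Theorem 3. On the other hand, any ordering of a finite set can be represented by a score. So no data-dependent ordering of the possible candidates reproduces these comparisons, and their lack of transitivity cannot be repaired.

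### 4.3 Thresholds for asymptotic optimality

Let $0<\underline\xi_n\le1/4$. We call a sequence of rules *asymptotically optimal above* $\underline\xi_n$ if its weights satisfy (6) along every sequence of problems in $\mathcal P(1/4,1)$ with $\xi_n\ge\underline\xi_n$.

**Theorem 5** *Let $p\ge n^5$ and $\log p=o(n)$.*

*(i) Rules that are asymptotically optimal above $\underline\xi_n$ exist if and only if $\underline\xi_n/\alpha_n^2\to\infty$.*

*(ii) Score-based rules with this property exist if and only if $\underline\xi_n/\alpha_n\to\infty$.*

***Proof*** See Appendix A.6. □

For example, let $p=n^5$ and $\underline\xi_n=n^{-2/3}$. The weights of Sect. 3.3 are then asymptotically optimal above $\underline\xi_n$. No Mallows-type criterion with a proxy built independently of the candidates has this property.

## 5 Discussion

For an $\ell_1$-bounded control regression with very many covariates, we have found the best regret that any validation score can deliver, and shown that pairwise balancing improves it by a polynomial factor. In this setting the adjustment for confounding has to depend on the comparison being made.

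The results have several limitations. The exponent in $p\ge n^5$ comes from the logarithmic factors in Lemma 3, and we have not determined the smallest dimension at which the gap appears. The lower bounds are worst-case statements over candidates and covariate distributions. They use binary responses and irregular candidates, and they do not rule out good scores for a small known family of candidates. The upper bounds treat the candidates as fixed, whereas Zhao et al. (2024) fit least squares candidates and weights on the same sample. Extending (4) to that case, and studying its finite sample performance, remain to be done.

## Appendix

We use the symmetrisation, contraction, Hoeffding, Bernstein and bounded differences inequalities in their standard forms (Boucheron et al. 2013).

### A.1 Proofs of Theorems 1 and 2

**Lemma 1** *Assume (1). Let $|v|\le2$, $x>0$ and $\rho_x=r_n+(x/n)^{1/2}$. With probability at least $1-6e^{-x}$,*

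$$|\hat\theta(v)-\theta(v)|\le C(\rho_x\|v\|+\rho_x^2).$$

***Proof*** Put $c_i=T_iv_i-(1-T_i)\hat\gamma_i$, $\zeta_i=Y_i-E(Y_i\mid u_i,T_i)$ and $\hat v=(P_nv^2)^{1/2}$. Then

$$\hat\theta(v)-\theta(v)=\frac1n\sum_ic_if_c(u_i)+\frac1n\sum_ic_i\zeta_i+(P_n-P)(Tv\Delta).$$

The weights $\gamma_i^*=v_ie(u_i)/\{1-e(u_i)\}$ are feasible in (3), so the first term is at most $I(\gamma^*)$ in absolute value. The coefficients in $I(\gamma^*)$ are

$$T_iv_i-(1-T_i)\gamma_i^*=v_i\,\frac{T_i-e(u_i)}{1-e(u_i)}.$$

Given the covariates, they are independent, centred and bounded by $|v_i|/e_0$. By symmetrisation and (2), the conditional mean of $I(\gamma^*)$ is at most $2\hat vr_n/e_0$. Changing $T_i$ changes $I(\gamma^*)$ by at most $|v_i|/(ne_0)$. The bounded differences inequality therefore gives $I(\gamma^*)\le C\hat v\rho_x$, except with probability $e^{-x}$.

The $c_i$ depend only on the covariates and treatments, and $|c_i|\le|v_i|/e_0$. Conditionally on these, Hoeffding's inequality bounds the second term by $C\hat v(x/n)^{1/2}$, except with probability $2e^{-x}$.

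Since $|\Delta|\le2$, Bernstein's inequality bounds the third term by $C\{\|v\|(x/n)^{1/2}+x/n\}$, except with probability $2e^{-x}$. It also gives

$$\hat v^2\le2Ev^2+Cx/n\le2\|v\|^2/e_0+Cx/n,$$

except with probability $e^{-x}$. Combining the four bounds proves the lemma. □

**Lemma 2** *Let $\hat D$ be any antisymmetric matrix, and let $\hat d$ be as in Sect. 3.1. Suppose that*

$$|\hat D_{kl}-D_{kl}|+|\hat d_{kl}-d_{kl}|\le\rho\,d_{kl}^{1/2}+\rho^2\quad\text{for all }k,l. \tag{8}$$

*Then every minimiser of (4) satisfies $L(g_{\hat w})\le\min_lL(g_l)+3\rho^2$.*

***Proof*** On $H\times H$ define $\Psi(w,w^*)=w'(\hat D+\hat d/2)w^*-w'\hat dw/2$. This function is linear in $w^*$ and, by (5), convex in $w$. Antisymmetry gives $\Psi(w,w)=0$. By the minimax theorem,

$$C_n(\hat w)=\min_w\max_{w^*}\Psi(w,w^*)=\max_{w^*}\min_w\Psi(w,w^*)\le0. \tag{9}$$

For any function $g$ and any $w\in H$,

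$$\sum_kw_k\|g_k-g\|^2=\|g_w-g\|^2+\tfrac12w'dw .$$

Fix $l$ and put $W=\sum_k\hat w_kd_{kl}$. Taking $g=g_l$ shows that $\hat w'd\hat w\le2W$. Taking $g=\Delta$ shows that

$$L(g_{\hat w})-L(g_l)+\tfrac12W=\sum_k\hat w_k\big(D_{kl}+\tfrac12d_{kl}\big)-\tfrac12\hat w'd\hat w .$$

By (9), the right side is nonpositive when $D$ and $d$ are replaced by their estimates. By (8) and Jensen's inequality, this replacement changes it by at most

$$\rho W^{1/2}+\rho^2+\tfrac12\{\rho(2W)^{1/2}+\rho^2\}.$$

Hence

$$L(g_{\hat w})-L(g_l)\le-\tfrac12W+(1+2^{-1/2})\rho W^{1/2}+\tfrac32\rho^2\le3\rho^2.\qquad\square$$

***Proof of Theorem 1*** Both $|T(g_k^2-g_l^2)|$ and $T(g_k-g_l)^2$ are at most $2T|g_k-g_l|$. Apply Bernstein's inequality to their averages, and Lemma 1 to $v=g_k-g_l$. For each pair, the bound in (8) then holds with $\rho=C\rho_x$, except with probability $10e^{-x}$. Take $x=\log(5K^2/\delta)$, use a union bound, and apply Lemma 2. □

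***Proof of Theorem 2*** We use Maurey's sampling argument, as in Tsybakov (2003). Let $w^*$ attain $\xi_n$, and average $G$ candidates drawn independently with probabilities $w^*$. The expected loss of this average is at most $\xi_n+1/G$, so some member of the enlarged list has at most that loss.

The list has at most $\min\{(G+1)^K,K^G\}$ members. Theorem 1 and the choice of $G$ now give the stated bound. If $\log K>n$, the bound is trivial because the loss is bounded. Finally, (6) follows since $\psi_n\ge c/n$. □

### A.2 A lemma on rankings

The next lemma says that a comparison of scores cannot distinguish a mixture from a large random sample of its components, provided that the marginal likelihood ratios of each party are moderate. Nothing is assumed about the joint likelihood ratios.

Let $\mathcal A$ and $\mathcal O$ be finite sets with $|\mathcal A|=M$, and let $V$ be a random element with finitely many values. For each value $v$, let $Q_v(a,b,o)$ be a probability mass function on $\mathcal A\times\mathcal A\times\mathcal O$, and put $\bar Q=EQ_V$. Superscripts 1 and 2 denote the marginals of $(a,o)$ and $(b,o)$. Assume that $\bar Q^1$ and $\bar Q^2$ are positive, and put $R_v^\ell=Q_v^\ell/\bar Q^\ell$.

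Let $\mathcal E$ be the family of all sets of the form $\{s_1(a,o)<s_2(b,o)\}$, where $s_1$ and $s_2$ are real functions. Because the spaces are finite, the sets defined with $\le$, $\ge$ or $>$ also belong to $\mathcal E$.

**Lemma 3** *Suppose that $E\sum\bar Q^\ell(R_V^\ell)^8\le\Gamma$ for $\ell=1,2$. Let $V_1,\dots,V_N$ be independent copies of $V$, and put $\hat Q=N^{-1}\sum_jQ_{V_j}$. For every $\Lambda>0$,*

$$E\max_{F\in\mathcal E}|\hat Q(F)-\bar Q(F)|\le\frac{4\Gamma}{\Lambda^7}+2\Lambda\lceil\log_2(2M)\rceil\sqrt{\frac{2\log(2M)}N}.$$

***Proof*** *Truncation.* Let

$$\tilde Q_v(a,b,o)=Q_v(a,b,o)\,1\{R_v^1(a,o)\le\Lambda,\ R_v^2(b,o)\le\Lambda\}.$$

The mass removed is at most

$$\sum_{\ell=1}^2Q_v^\ell(R_v^\ell>\Lambda)\le\Lambda^{-7}\sum_{\ell=1}^2\sum\bar Q^\ell(R_v^\ell)^8 .$$

We may therefore replace $\hat Q-\bar Q$ by the signed measure $\Sigma=N^{-1}\sum_j\tilde Q_{V_j}-E\tilde Q_V$, at an expected cost of at most $4\Gamma/\Lambda^7$.

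*Spectral bound.* For each $o$, define the $M\times M$ matrix

$$X_{v,o}(a,b)=\frac{\tilde Q_v(a,b,o)}{\{\bar Q^1(a,o)\,\bar Q^2(b,o)\}^{1/2}}.$$

The row sums of $\tilde Q_v(\cdot,\cdot,o)$ are at most $\Lambda\bar Q^1(a,o)$, and its column sums are at most $\Lambda\bar Q^2(b,o)$. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives

$$|x'X_{v,o}y|^2\le\sum_{a,b}\frac{\tilde Q_v(a,b,o)x_a^2}{\bar Q^1(a,o)}\ \sum_{a,b}\frac{\tilde Q_v(a,b,o)y_b^2}{\bar Q^2(b,o)}\le\Lambda^2 .$$

Thus $\|X_{v,o}\|_{\rm op}\le\Lambda$. We use the following consequence of Theorem 4.1.1 of Tropp (2015). If $B_1,\dots,B_N$ are fixed $M\times M$ matrices of operator norm at most $\Lambda$, and the $\epsilon_j$ are independent uniform signs, then $E\|\sum_j\epsilon_jB_j\|_{\rm op}\le\Lambda\{2N\log(2M)\}^{1/2}$. By symmetrisation, the matrix $Z_o=N^{-1}\sum_jX_{V_j,o}-EX_{V,o}$ satisfies

$$E\|Z_o\|_{\rm op}\le2\Lambda\{2\log(2M)/N\}^{1/2}. \tag{10}$$

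*Decomposition of a ranking.* Fix $F\in\mathcal E$ and $o$. The functions $s_1(\cdot,o)$ and $s_2(\cdot,o)$ take at most $2M$ values between them. Number the distinct values in increasing order from zero, and write the numbers with $\lceil\log_2(2M)\rceil$ binary digits. Then $s_1<s_2$ exactly when the two strings differ and their first differing digits are 0 and 1, respectively.

Fix the position of the first difference. The corresponding pairs $(a,b)$ form a union of rectangles $\mathcal A_\pi\times\mathcal B_\pi$, indexed by the common prefix $\pi$. The sets $\mathcal A_\pi$ are disjoint, and so are the sets $\mathcal B_\pi$. The $\Sigma$-measure of this union is, in absolute value, at most

$$\|Z_o\|_{\rm op}\sum_\pi\{\bar Q^1(\mathcal A_\pi,o)\,\bar Q^2(\mathcal B_\pi,o)\}^{1/2}\le\|Z_o\|_{\rm op}\,\bar Q(o),$$

where $\bar Q(o)$ is the marginal probability of $o$. Summing over positions and over $o$ gives

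$$\max_{F\in\mathcal E}|\Sigma(F)|\le\lceil\log_2(2M)\rceil\sum_o\bar Q(o)\|Z_o\|_{\rm op}.$$

Take expectations and use (10). □

### A.3 The prior

Assume that $p\ge n^5$, $\alpha_n\le1/16$ and $n$ is large. Put

$$s=\lceil C_1/\alpha_n\rceil,\qquad N=\lfloor(p-1)/s\rfloor,$$

where the absolute constant $C_1\ge1$ is chosen in Appendix A.4. The prior $\Pi(\eta,\vartheta)$ has parameters $\eta\in[s^{-1/2},1/4]$ and $\vartheta\in\{1,3\}$.

*The control regression.* The covariates take values in $\{-1,1\}^p$. Divide the first $sN$ coordinates into $s$ blocks of size $N$. Choose one coordinate uniformly and independently from each block, and call the selection $J$. Let $z_J(u)$ be the sum of the selected coordinates, and set

$$f_c(u)=z_J(u)/(4s).$$

Then $f_c\in\mathcal F_1$ and $|f_c|\le1/4$.

Let $\varphi(z)=\sin(z/\sqrt s)$, and let $Z$ be a sum of $s$ independent uniform signs. Define

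$$h=2\eta\,E\Big\{\frac{Z\varphi(Z)}{4s}\Big\}=\frac\eta2\sin(s^{-1/2})\cos^{s-1}(s^{-1/2}). \tag{11}$$

The second equality follows by conditioning on one sign and using the addition formula for the sine. Since $5x/6\le\sin x\le x$ on $[0,1]$ and $\cos^{s-1}(s^{-1/2})\ge1/2$,

$$\frac\eta{5\sqrt s}\le h\le\frac\eta{2\sqrt s}. \tag{12}$$

*The labels.* Let $m=1+\lceil\eta\sqrt s\rceil$ and $\sigma_r=\sin(\pi r/m)$. Define a symmetric distribution $\nu$ for a pair $(A,B)\in\{1,\dots,m\}^2$ by

$$\nu(r,r+1)=\nu(r+1,r)=\sigma_r^2/m,\qquad1\le r<m .$$

These masses sum to one. Put $\omega=B-A\in\{-1,1\}$ and $\bar\omega(r)=E_\nu(\omega\mid A=r)$. By symmetry, $E_\nu(\omega\mid B=r)=-\bar\omega(r)$. A single label says little about $\omega$, since

$$E_\nu\bar\omega(A)^2=\frac1m\sum_{r=1}^m\frac{(\sigma_r^2-\sigma_{r-1}^2)^2}{\sigma_r^2+\sigma_{r-1}^2}\le\frac2m\sum_{r=1}^m(\sigma_r-\sigma_{r-1})^2\le\frac{2\pi^2}{m^2}\le\frac{2\pi^2}{\eta^2s}. \tag{13}$$

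For each antipodal pair $\{x,-x\}$ in $\{-1,1\}^{sN}$, draw one pair of labels from $\nu$, independently of the others and of $J$. This defines functions $A(u)$, $B(u)$ and $\omega(u)$. They are even and depend only on the first $sN$ coordinates.

*The candidates.* Let $\chi(r)=(h/\vartheta)\{r-(m+1)/2\}$. Write $\chi_A(u)=\chi(A(u))$, $\chi_B(u)=\chi(B(u))$ and $\bar\chi=(\chi_A+\chi_B)/2$. Set

$$g_A=\bar\chi-h\omega/2,\qquad g_B=\bar\chi+h\omega/2,\qquad\Delta=g_A .$$

An independent fair coin decides whether $(g_1,g_2)$ is $(g_A,g_B)$ or $(g_B,g_A)$. Note that

$$(\chi_A,\chi_B)=\begin{cases}(g_A,\ g_B),&\vartheta=1,\\ \big(\tfrac23g_A+\tfrac13g_B,\ \tfrac13g_A+\tfrac23g_B\big),&\vartheta=3.\end{cases} \tag{14}$$

By (12) and $\eta\sqrt s\ge1$, the functions $\chi$, $g_A$ and $g_B$ are bounded by $h(m-1)/2\le\eta^2/2$.

*The observations.* For $t\in\{0,1\}$, $y\in\{-1,1\}$ and $|z|\le s$, define

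$$q_z(A,B,t,y)=\{1+t\eta\omega\varphi(z)\}\Big[1+y\Big\{\frac z{4s}+t\Big(\bar\chi-\frac{h\omega}2\Big)\Big\}\Big],$$

where $\omega$ and $\bar\chi$ are computed from $(A,B)$. Then $1/3\le q_z\le2$. The distribution of one observation is

$$P(u,t,y)=2^{-p-2}\,q_{z_J(u)}(A(u),B(u),t,y).$$

Because $\omega(u)\varphi(z_J(u))$ is odd in $u$, this is a probability distribution with $P(T=1)=1/2$. Its regression function is $f_c+T\Delta$. Its propensity score is $(1+\eta\omega\varphi)/(2+\eta\omega\varphi)$, which lies within $\eta$ of $1/2$.

Thus $\Pi(\eta,\vartheta)$ is supported on $\mathcal P(\eta,\eta^2/2)$. If $w_B$ denotes the weight placed on $g_B$, then

$$L(g_w)=h^2w_B^2/2. \tag{15}$$

### A.4 Proof of Theorem 3

For scores $S_1$ and $S_2$, define the events

$$F=\{S_1(\chi_A,\mathcal D)\le S_2(\chi_B,\mathcal D)\},\qquad F^*=\{S_1(\chi_B,\mathcal D)\le S_2(\chi_A,\mathcal D)\}.$$

**Lemma 4** *Under $\Pi(\eta,\vartheta)$, $|\Pr(F)-\Pr(F^*)|\le Cn^{-1/9}$.*

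***Proof*** *Step 1: reduction to independent labels.* For every $z$, the function $\nu q_z/4$ is a probability mass function in $(A,B,t,y)$. Consider the following experiment $\mathbb Q_0$.

- Draw $J$, and draw $u_1,\dots,u_n$ independently and uniformly from $\{-1,1\}^p$.
- Given these, draw $(A_i,B_i,T_i,Y_i)$ independently from $\nu q_{z_i}/4$, where $z_i=z_J(u_i)$.
- Draw independent label functions $(A^0,B^0)$ as in Appendix A.3. Overwrite their values by $(A_i,B_i)$ at the antipodal pair visited by $u_i$, using the smallest $i$ if a pair is visited more than once.

On the event that no antipodal pair is visited twice, the joint mass function of $J$, the label functions and the sample is the same under $\mathbb Q_0$ as under the prior. The complement has probability at most $n^22^{-sN}$. It therefore suffices to prove the lemma under $\mathbb Q_0$.

*Step 2: a symmetric experiment.* For $1\le k\le s$, define $\mathbb Q_k$ in the same way, but replace the first $k$ summands of each $z_i$ by fresh independent signs. Under $\mathbb Q_s$, the vectors $(A_i,B_i,T_i,Y_i)$ are independent of the covariates and have common mass function $\nu Eq_Z/4$. Since $EZ=E\varphi(Z)=0$, equation (11) gives

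$$Eq_Z=1+ty\Big(\bar\chi-\frac{h\omega}2\Big)+ty\eta\omega\,E\Big\{\frac{Z\varphi(Z)}{4s}\Big\}=1+ty\bar\chi .$$

This expression is symmetric in $(A,B)$, as is $\nu$. Hence $\mathbb Q_s(F)=\mathbb Q_s(F^*)$.

*Step 3: replacing one block.* To compare $\mathbb Q_{k-1}$ with $\mathbb Q_k$, condition on the covariates and selections outside block $k$, the fresh signs of the earlier blocks, $(A^0,B^0)$ and the auxiliary randomness. These have the same distribution in both experiments. They determine the sum $z_i^0$ of the $s-1$ summands of $z_i$ that do not come from block $k$.

Let $V_1,\dots,V_N\in\{-1,1\}^n$ be the columns of the design matrix in block $k$. They are independent and uniform. Put $a=(A_i)_{i\le n}$, $b=(B_i)_{i\le n}$, $o=(T_i,Y_i)_{i\le n}$ and

$$Q_v(a,b,o)=\prod_{i=1}^n\tfrac14\nu(A_i,B_i)\,q_{z_i^0+v_i}(A_i,B_i,T_i,Y_i).$$

Given $V_1,\dots,V_N$, the distribution of $(a,b,o)$ is $\hat Q$ under $\mathbb Q_{k-1}$ and $\bar Q$ under $\mathbb Q_k$, in the notation of Lemma 3 with $M=m^n$. Moreover, $(\chi_A,\mathcal D)$ is then a function of $(a,o)$, and $(\chi_B,\mathcal D)$ is a function of $(b,o)$. Thus $F$ and $F^*$ belong to $\mathcal E$. They depend on the columns $V_j$, which the maximum in Lemma 3 allows.

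*Step 4: the marginal likelihood ratios.* Consider the first marginal. We can write $\bar\chi-h\omega/2=\chi(A)-h'\omega$ for a constant $h'\in[0,h]$. Let $q_z^1(r,t,y)=E_\nu(q_z\mid A=r)$ and $f=z/(4s)$. Then $q_z^1(r,0,y)=1+yf$. Using $\omega^2=1$,

$$q_z^1(r,1,y)=1+y\{f+\chi(r)\}-y\eta h'\varphi(z)+\bar\omega(r)\Big(\eta\varphi(z)\big[1+y\{f+\chi(r)\}\big]-yh'\Big).$$

When $z$ changes by two, $f$ changes by $1/(2s)$ and $\varphi$ changes by at most $2/\sqrt s$. Also $h'\le1/\sqrt s$. Hence

$$|q_{z+1}^1(r,t,y)-q_{z-1}^1(r,t,y)|\le C\Big\{\frac1s+\frac{\eta|\bar\omega(r)|}{\sqrt s}\Big\}. \tag{16}$$

Now $R_v^1=\prod_i(1+v_ix_i)$, where

$$x_i=\frac{q^1_{z_i^0+1}-q^1_{z_i^0-1}}{q^1_{z_i^0+1}+q^1_{z_i^0-1}}\,(A_i,T_i,Y_i)\in[-1,1].$$

The $x_i$ are independent under $\bar Q$. By (13), (16) and $1/3\le q_z\le2$, we have $E_{\bar Q}x_i^2\le C/s^2$. Since $\{(1+x)^8+(1-x)^8\}/2\le1+128x^2$ for $|x|\le1$,

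$$E\sum\bar Q^1(R_V^1)^8\le\exp(C_2n/s^2),$$

where $C_2\ge1$ is absolute and does not depend on $C_1$.

For the second marginal, write $\bar\chi-h\omega/2=\chi(B)-h''\omega$ with $h''\in[0,h]$, and replace $\bar\omega$ by $-\bar\omega$. The same bound follows. Choosing $C_1^2=40C_2$, we may take $\Gamma=p^{1/40}$ in Lemma 3.

*Step 5: summing over blocks.* Since $n\le p^{1/5}$,

$$s\le Cp^{1/10},\qquad N\ge cp^{9/10},\qquad\log(2M)\le Cp^{1/5}\log p .$$

Apply Lemma 3 with $\Lambda=p^{1/40}$ to each of the $s$ blocks. This gives

$$|\mathbb Q_0(F)-\mathbb Q_s(F)|\le Cp^{1/10}\big\{p^{-3/20}+p^{1/40+3/10-9/20}(\log p)^{3/2}\big\}\le Cp^{-1/45}\le Cn^{-1/9}.$$

The same bound holds for $F^*$. Steps 1 and 2 complete the proof. □

***Proof of Theorem 3*** Take $\vartheta=1$ and $\eta^2=\min(\kappa^2,\tau)$. By (7), $\eta^2\ge\alpha_n\ge1/s$, so the prior is well defined and is supported on $\mathcal P(\kappa,\tau)$. By (12) and (15), the wrong candidate has loss at least $\eta^2/(50s)\ge c\eta^2\alpha_n$.

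When $g_A$ is listed first, it is selected on the event $F$. When it is listed second, it is selected on the complement of $F^*$. The probability of selecting $\Delta$ is therefore $\{\Pr(F)+1-\Pr(F^*)\}/2$, and Lemma 4 applies. □

### A.5 Proof of Theorem 4

*Lower bound for score-based rules.* For a rule of form (S1), take $\vartheta=1$. The candidate favoured by the comparison of scores receives weight at least $1/2$.

For a rule of form (S2), take $\vartheta=3$, and regard the criterion as a convex function $\phi$ of $w_1$. If $\phi(2/3)\le\phi(1/3)$, the largest minimiser is at least $1/3$. Otherwise every minimiser is at most $2/3$. By (14), this is a comparison between the scores of $\chi_A$ and $\chi_B$, and the candidate that it favours receives weight at least $1/3$.

In both cases, Lemma 4 shows that the comparison favours $g_B$ with probability at least $1/2-Cn^{-1/9}$. For large $n$, it follows that

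$$E\hat w_B\ge1/7, \tag{17}$$

where the expectation includes the prior. Averaging the weights over the auxiliary randomness does not change this expectation. By (15) and Jensen's inequality, the regret averaged over the prior is at least $h^2/98$. Taking $\eta^2=\min(\kappa^2,\tau)$ gives $\mathcal R^{\rm score}\ge c\alpha_n\min(\kappa^2,\tau)$.

*Lower bound for all rules.* Take $\vartheta=1$ and $\eta=s^{-1/2}$. Then $m=2$ and $g_2=-g_1$. On such pairs every rule has form (S1), with

$$S_1(g,\mathcal D)=-\hat w_1(g,-g,\mathcal D),\qquad S_2=-1/2 .$$

Hence (17) holds for every rule, and $\mathcal R^{\rm all}\ge h^2/98\ge c/s^2\ge c\alpha_n^2$.

*Upper bound for all rules.* Integrate the tail bound of Theorem 1 and use $r_n^2\le C\alpha_n^2$.

*A score with regret at most $C\tau\alpha_n$.* Select the candidate with the smaller value of $S(g)=P_n(Tg^2)-2\hat\theta(g)$. If $|g|\le\tau$, then $E|P_n(Tg^2)-\|g\|^2|\le\tau^2/\sqrt n$. Together with Lemma 1, this gives

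$$E\big|S(g)-L(g)+\|\Delta\|^2\big|\le C(\tau\alpha_n+\alpha_n^2)\le C\tau\alpha_n .$$

The regret is at most the sum of these errors over the two candidates.

*A score with regret at most $C\kappa^2\alpha_n$.* This is essentially the method of Lan and Syrgkanis (2024) with working propensity score $1/2$. On the first half of the sample, let $\hat f$ minimise $\sum_i(1-T_i)\{Y_i-f(u_i)\}^2$ over $\mathcal F_1$. Put $\varrho^2=\int(\hat f-f_c)^2dP$. The excess risk of $\hat f$ is at least $\varrho^2/4$, and at most twice the uniform deviation of the empirical risk from its mean. Symmetrisation and contraction therefore give $E\varrho^2\le C\alpha_n$.

With $P_n$ now denoting the average over the second half, define

$$S(g)=P_n\big[Tg^2-2(2T-1)\,g\,(Y-\hat f)\big]. \tag{18}$$

Its mean given the first half is

$$\bar S(g)=L(g)-\|\Delta\|^2-2\int(2e-1)\,g\,(f_c-\hat f)\,dP .$$

Since $e\ge1/4$, any two bounded functions $g$ and $g^*$ satisfy

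$$\big|\bar S(g)-\bar S(g^*)-L(g)+L(g^*)\big|\le8\kappa\varrho\,\|g-g^*\|. \tag{19}$$

Use criterion (4) on the second half, with $\hat D_{12}=S(g_1)-S(g_2)$. By (19) and Bernstein's inequality, (8) holds with $\rho=C\{\kappa\varrho+(x/n)^{1/2}\}$, except with conditional probability $4e^{-x}$. Lemma 2 and integration over $x$ bound the regret by $C(\kappa^2\alpha_n+1/n)\le C\kappa^2\alpha_n$.

It remains to check that this rule is score-based. The criterion equals

$$\max\big\{w_2(\hat d_{12}/2-\hat D_{12}),\ w_1(\hat d_{12}/2+\hat D_{12})\big\}-w_1w_2\hat d_{12}.$$

If $\hat D_{12}\le0$ and $w_1<w_2$, interchanging the weights does not increase it. The same is true if $\hat D_{12}>0$ and $w_2<w_1$. A minimiser of form (S1) can therefore be chosen. Using the better of the two scores completes the proof. □

### A.6 Proof of Theorem 5

*Sufficiency.* Part (i) follows from Theorem 2, since $r_n^2+\psi_n\le C\alpha_n^2$.

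For part (ii), minimise (18) over $\{g_w:w\in H\}$. This rule has form (S2). Let $\hat g$ be the result, let $g^*$ be the oracle average, and put $X=L(\hat g)-\xi_n$. Since $g^*$ is a projection onto a convex set, $\|\hat g-g^*\|^2\le X$.

The function $S(g_w)-\bar S(g_w)$ is a quadratic polynomial in $w_1$ whose coefficients are centred averages of bounded variables. Its supremum in absolute value is therefore $O_p(n^{-1/2})$. From $S(\hat g)\le S(g^*)$ and (19),

$$X\le2\varrho X^{1/2}+O_p(n^{-1/2}).$$

Hence $X=O_p(\alpha_n)$, which is $o_p(\xi_n)$.

*Necessity.* Add the function $(2\underline\xi_n)^{1/2}u_p$ to both candidates in Appendix A.3, where $u_p$ is the last coordinate, and leave $P$ unchanged. The candidates remain bounded by one. Under $P$, the coordinate $u_p$ is a uniform sign independent of $(T,\omega(u))$. Thus (15) becomes

$$L(g_w)=\underline\xi_n+h^2w_B^2/2,$$

and the oracle loss is exactly $\underline\xi_n$.

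A score-based rule composed with this fixed shift is again score-based. So (17) holds for every score-based rule with $\eta=1/4$ and the appropriate $\vartheta$, and in this case $h^2\ge c\alpha_n$. It holds for every rule with $\eta=s^{-1/2}$ and $\vartheta=1$, and in this case $h^2\ge c\alpha_n^2$.

Since $\hat w_B\le1$, (17) implies that some problem in the support of the prior has $P(\hat w_B\ge1/14)\ge1/14$. For that problem, with probability at least $1/14$,

$$\frac{L(g_{\hat w})}{\xi_n}\ge1+\frac{h^2}{392\,\underline\xi_n}.$$

If the condition in (i) or (ii) fails, the corresponding right side stays bounded away from one along a subsequence. Hence (6) fails. □
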